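# Loop-Free Routing under a Length Budget Is Hard in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMahan and Blum showed that an efficient offline optimizer yields an efficient no-regret algorithm under bandit feedback. Their reduction may call the optimizer on negative costs, whereas routing algorithms need nonnegative ones. We show that for a classical routing problem this gap is real. A directed graph with $n$ edges has known edge lengths, written in binary. In each of $T$ rounds the learner picks a simple path within a given length budget and sees only its total cost. Assuming the randomized Exponential Time Hypothesis, no learner running in polynomial time, or even in time $(nT)^{o(\sqrt{\log nT})}$, has regret $\mathrm{poly}(n)\,T^{1-\alpha}$ for any constant $\alpha>0$. This holds even if the edge costs are 0 or 1, never change, and vanish on some feasible path. In contrast, polynomial time suffices if the whole cost vector is revealed, or if loops are permitted. Our proof needs the budget, and we do not settle the problem without one.

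## 1 Introduction

Kalai and Vempala [1] showed that efficient offline linear optimization over a set $S$ gives efficient online optimization over $S$. Awerbuch and Kleinberg [3] and McMahan and Blum [2] extended this to the bandit setting, where only the cost of the chosen decision is seen. The result of [2] holds against an adaptive adversary, with regret of order roughly $T^{3/4}$. Later work improved the rate to $T^{2/3}$ [4] and $\sqrt T$ [5], and gave faster oracle-based algorithms for the weaker notion of pseudo-regret [6, 7]. These results suggest that bandit feedback is no computational obstacle for a problem that is easy offline.

The motivating example in [2, 3] is routing with end-to-end feedback. Here the suggestion needs care. Estimating costs and computing an exploration basis both lead to oracle calls on vectors with negative entries. Routing algorithms return loop-free paths because costs are nonnegative, and with negative costs the cheapest simple path is NP-hard to find. Efficient bandit routing algorithms such as [3, 8] therefore assume an acyclic graph or allow walks that revisit vertices.

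We study this issue for the restricted shortest path problem, also called delay-constrained least-cost routing. Each edge has a known length, and we want the cheapest simple path whose length is within a budget. For nonnegative costs the offline problem has a fully polynomial approximation scheme [9], and the full-information online problem has an efficient algorithm with $\sqrt T$ regret. If loops are allowed, the algorithm of [2] solves the bandit problem efficiently.

We prove that the loop-free bandit problem has no polynomial-time algorithm with regret $\mathrm{poly}(n)\,T^{1-\alpha}$, assuming the randomized Exponential Time Hypothesis (ETH). The result is for directed graphs, binary-encoded lengths, and a budget that must be met exactly. In our hard instances some edges are permanently faulty and some feasible path avoids them all. The learner is told how many faulty edges each chosen path contains. Given the faults, one run of Dijkstra's algorithm would find a perfect path. Given unlimited computation, $n$ measurements would suffice.

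The closest earlier work is by Kakade, Kalai and Ligett [10]. They allow oracles that accept only restricted cost vectors, but their bandit algorithm must be given an exploration basis. They also observe that, for a specially designed set, black-box oracle access cannot replace such a basis. Our learner sees the entire graph and may use any method. Kale, Lee and Pál [11] prove hardness of online routing when the available edges change between rounds, while our decision set is fixed.

Finding a simple path through a prescribed edge is NP-hard [12], so an exploration basis is hard to find. This alone says nothing about regret. Nonnegative costs that make a hidden path optimal also affect the paths that are easy to find, and measuring those may lead the learner to it. Our main task is to remove this information.

The basic idea is as follows. From a formula we build a network with a goal edge. Every feasible path through the goal encodes a satisfying assignment, and we call the other feasible paths *decoys*. Each assignment gets a nonnegative cost vector, which makes some feasible path free if the assignment is satisfying. All of these cost vectors agree on every decoy. We can therefore simulate the learner without knowing a satisfying assignment, until it finds one for us. Kane, Liu, Lovett and Mahajan [13] use a simulation of this kind in reinforcement learning.

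The network is built from the inside out, by repeatedly wrapping it in a layer that commits to one block of variables. As in the switches of Fortune, Hopcroft and Wyllie [12], a path commits by occupying vertices on its way in and on its way out. Each layer creates new decoys, which must in turn reveal nothing about the layers outside it. This multiplies the network size and the range of the costs. We commit to $k^2$ variables per layer while paying only a factor $2^{O(k)}$. With $k$ layers, a network of size $2^{O(k^2)}$ then hides $k^3$ variables.

## 2 Problem Formalization

A *network* is a directed graph with $n$ edges, a source, a destination, nonnegative integer edge lengths, and an integer budget $L$. These integers are written in binary with at most $n^2$ bits. A *route* is a simple path from the source to the destination of length at most $L$. We assume that one exists. The decision set $S$ consists of the incidence vectors of routes. For a vector $\mathbf c$ indexed by edges, $\mathbf c(P)$ denotes its sum along $P$.

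The learner is given the network and the horizon $T$. In round $t$ an adversary, knowing the earlier routes, chooses $\mathbf c^t\in[0,1]^n$. The learner chooses a route $P^t$ and observes $\mathbf c^t(P^t)$. As in [2], its expected regret is
$$E\Big[\sum_{t=1}^T \mathbf c^t(P^t)-\min_{P}\sum_{t=1}^T\mathbf c^t(P)\Big].$$
Running time means total time over all $T$ rounds.

The following theorem adapts known algorithms and is proved in Appendix A. It shows that the budget alone does not cause the hardness.

**Theorem 1.** *Against an adaptive adversary, the following are achievable in time $\mathrm{poly}(n,T)$.*

1. *Expected regret $O(n^2\sqrt T)$, if $\mathbf c^t$ is revealed after each round.*
2. *Expected regret $O(n^3T^{3/4})$ under bandit feedback, if the learner may play any source-to-destination walk with at most $n$ edges and length at most $L$.*

Our lower bound assumes randomized ETH [14, 15]. This states that, for some $\varepsilon>0$, no randomized algorithm with error at most $1/3$ decides 3-SAT on $v$ variables in time $O(2^{\varepsilon v})$.

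## 3 Construction

Let $\varphi$ be a 3-CNF formula without repeated clauses, padded to $k^3$ variables with $k\ge2$. Put $q=2^k$ and $N=q^k$. Group the variables into $k$ *words*, each with $k$ digits from $\{0,\dots,q-1\}$. We identify a word $i=i_1\cdots i_k$ with an integer in $\{0,\dots,N-1\}$.

Our networks have three disjoint kinds of special edges: one *goal* edge, a nonempty set $F$ of *marked* edges, and *tests*. A test has length zero and a label $(j,\beta,a)$. It is *passed* if digit $\beta$ of word $j$ differs from $a$. The label places no restriction on routes until we replace the test by a gadget that enforces it. A *decoy* is a route that avoids the goal.

The initial network $H_0$ has all lengths and the budget equal to zero. Its only marked edge goes directly from the source to the destination. In parallel with it are the goal edge and then the clauses of $\varphi$, in series. A clause consists of one parallel path for each literal. A literal is a path of $q/2$ tests, one for each value of the relevant digit that would falsify it. Thus the marked edge is the only decoy. An assignment satisfies $\varphi$ exactly when it passes all tests on some route through the goal.

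We set $H_j=\mathrm{WRAP}(H_{j-1},j)$ for $j=1,\dots,k$, using Algorithm 1.

---

**Algorithm 1: WRAP$(H,j)$.** Old edges keep their lengths. New edges other than links have length zero.

1. **Readers.** For each marked edge $f=(x,y)$, create vertices $z_0,\dots,z_{k-1}$, put $z_k=y$, and redirect $f$ to $z_0$. For each $\beta\in\{1,\dots,k\}$ and digit $a$, join $z_{\beta-1}$ to $z_\beta$ by a new path, the *branch* $(f,\beta,a)$. It consists of a *head* edge followed by the tests $(j,\beta,a')$ for all $a'\ne a$.

2. **Columns.** List all tests on word $j$, old and new, as $e_1,\dots,e_R$ in nondecreasing order of $\beta$. Create vertices $u_{\ell,i},v_{\ell,i}$ for every $\ell\le R$ and every word $i$. If $e_\ell=(x,y)$ has label $(j,\beta,a)$, let $I_\ell=\{i:i_\beta=a\}$. Replace $e_\ell$ by a path from $x$ to $y$, called *column* $\ell$. It visits the $u_{\ell,i}$ with $i\in I_\ell$ in increasing order of $i$, then a *center* edge with two new endpoints, then the $v_{\ell,i}$ with $i\in I_\ell$ in increasing order. For every $i$, let $u_{R+1,i}$ and $v_{R+1,i}$ denote the source and destination of $H$.

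3. **Spines.** For each digit string $\tau$ with $|\tau|<k$, create a path $g_{\tau,q}\to g_{\tau,q-1}\to\dots\to g_{\tau,0}$, its *spine*. Write $u_\tau=g_{\tau,q}$ and $v_\tau=g_{\tau,0}$. For a full word $i$, write $u_i=u_{1,i}$ and $v_i=v_{1,i}$. The new source and destination are $u_\emptyset$ and $v_\emptyset$.

4. **Links.** Add the following pairs of *inward* and *outward* links.
   - For $|\tau|<k$ and each digit $a$, add $g_{\tau,a+1}\to u_{\tau a}$ and $v_{\tau a}\to g_{\tau,a}$. These have *depth* $|\tau|+1$ and *index* $a$.
   - For $\ell\le R$ and each word $i$, add $u_{\ell,i}\to u_{\ell+1,i}$ and $v_{\ell+1,i}\to v_{\ell,i}$. These have depth $k+\ell$ and index $i$.

5. **Lengths.** Let $L_{k+R}$ be the budget of $H$, and put $L_{d-1}=3N(L_d+1)+L_d$. An inward link of depth $d$ and index $z$ has length $(N+z)(L_d+1)$. The corresponding outward link has length $(2N-z)(L_d+1)$. The new budget is $L_0$.

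6. **Marks.** Call an inward link a *gate* if its depth is at most $k$, or if it enters a vertex $u_{\ell,i}$ where $e_\ell$ is the first listed test on its digit or $\ell=R+1$. Remove all old marks. Mark the heads, centers, spine edges and gates.

---

The spines let a route choose a word $i$. The route then occupies the vertices $u_{\ell,i}$ and $v_{\ell,i}$, which block exactly the columns of the tests that $i$ fails. A column has $2N/q$ such vertices but only one marked edge. This is why repeated wrapping is affordable.

**Table 1.** Summary of notation

| Symbol | Meaning |
|---|---|
| $k$ | number of words, of digits per word, and of bits per digit |
| $q=2^k,\ N=q^k$ | numbers of possible digits and words |
| $F$ | marked edges |
| $I_\ell$ | words that fail test $e_\ell$ |
| $w$ | the hidden word, on which costs depend |
| $h(i)$ | number of digits in which $i$ differs from $w$ |
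| $\kappa(Q)$ | publicly known cost of a decoy $Q$ |
| $m,\ U_p,\ U$ | the numbers $2qk$, $\ m4^p$, and $3U_{2k+1}$ |

## 4 Analysis

### 4.1 Preliminaries

Until Section 4.4 we analyze one step, $H'=\mathrm{WRAP}(H,j)$.

A *position* is a string $\tau$ with $|\tau|<k$, or a pair $(\ell,i)$ with $\ell\le R+1$. Its *entry* and *exit* are the corresponding vertices $u$ and $v$. We give each position a depth and a stage.

- A string $\tau$ has depth $|\tau|$ and stage $|\tau|+1$.
- A pair $(\ell,i)$ has depth $k+\ell-1$. Its stage is $k+\beta$ if $e_\ell$ tests digit $\beta$, and $2k+1$ if $\ell=R+1$.

Every stage occurs, since each reader tests every digit. The links arrange the positions in a tree rooted at the empty string, and the gates are exactly the inward links along which the stage increases.

The *legs* of a position are the two paths that follow this tree from the source to its entry, and from its exit to the destination. In passing from $\tau$ to $\tau a$, the legs together use every edge of the spine of $\tau$ except $g_{\tau,a+1}\to g_{\tau,a}$. Legs use no column edges.

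Let $\kappa$ assign a positive integer to every decoy of $H$. A pair $(\mathbf c,\boldsymbol\delta)$ of integer edge vectors is *admissible* for $(H,\kappa)$ if:

- **(A1)** $\mathbf c\ge0$, and $\mathbf c(Q)=\kappa(Q)$ for every decoy $Q$.
- **(A2)** $\boldsymbol\delta$ vanishes outside $F$, and $\boldsymbol\delta(Q)=1$ for every decoy $Q$.
- **(A3)** $\boldsymbol\delta(f)\le\mathbf c(f)-1$ for every $f\in F$.

The reduction needs only (A1). The signed vector $\boldsymbol\delta$ lets us shift the cost of every decoy by the same amount while touching only marked edges. Condition (A3) will keep the shifted costs nonnegative.

We first classify the routes of $H'$. We then show that wrapping preserves admissibility, with a function $\kappa'$ that does not depend on the hidden word.

### 4.2 The Routes of the Wrapped Network

A *short route* is a route of one of two forms:

- the legs of a string $\tau$, joined by its spine;
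- the legs of $(\ell,i)$, where $\ell\le R$ and $i\in I_\ell$, joined by the part of column $\ell$ from $u_{\ell,i}$ to $v_{\ell,i}$.

Its stage is the stage of that position.

Now let $Q$ be a route of $H$, and suppose $i$ passes all tests on word $j$ that lie on $Q$. Follow each marked edge $f$ of $Q$ by the branches $(f,\beta,i_\beta)$, replace all tests on word $j$ by their columns, and attach the legs of $(R+1,i)$. We call the result the *lift of $Q$ by $i$*.

**Theorem 2.** *Every lift is a route of $H'$. Every route of $H'$ is a short route or a lift.*

*Proof.* The legs of $(R+1,i)$ have total length $\sum_{d=1}^{k+R}3N(L_d+1)=L_0-L_{k+R}$, so a lift is within the budget. It is simple because it uses only columns with $i\notin I_\ell$.

For the converse, suppose a route consists of the legs of a position of depth $d$, joined by a path $P$ of length at most $L_d$. Every route has this form for $d=0$. Links of depth at most $d$ are longer than $L_d$, so $P$ contains none of them.

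Suppose that $d<k+R$ and the route is not short. We claim that $P$ contains an inward link and an outward link of depth $d+1$ whose respective indices satisfy $z\ge z'$. There are three cases.

- *The position is a string $\tau$.* The first edge of $P$ outside the spine is an inward link, of some index $z$. The last is an outward link, of some index $z'$. So $P$ begins with $g_{\tau,q},\dots,g_{\tau,z+1}$ and ends with $g_{\tau,z'},\dots,g_{\tau,0}$. Since $P$ is simple, $z\ge z'$.
- *The position is $(\ell,i)$ with $i\in I_\ell$.* The path $P$ leaves the column before reaching $v_{\ell,i}$. It can do so only by an inward link from some $u_{\ell,z}$ with $z\ge i$. Reading $P$ backwards, its last edge outside the column is an outward link into some $v_{\ell,z'}$ with $z'\le i$.
- *The position is $(\ell,i)$ with $i\notin I_\ell$.* The first and last edges of $P$ must be the two links of index $i$.

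These two links have total length $(3N+z-z')(L_{d+1}+1)$. This exceeds $L_d$ if $z>z'$. Hence $z=z'$, and in the second case both equal $i$. The route therefore consists of the legs of a position of depth $d+1$, joined by a path of length at most $L_{d+1}$.

By induction, a route that is not short consists of the legs of some $(R+1,i)$, joined by a path $P$ that has no links and is within the budget of $H$. Such a path traverses every column it enters in full. It must avoid the legs, so it enters only columns with $i\notin I_\ell$. In particular, it takes the branches $(f,\beta,i_\beta)$ in every reader it visits. The route is therefore a lift. □

A short route contains no edge of $H$. So the decoys of $H'$ are the short routes and the lifts of decoys of $H$. If no decoy of $H$ contains a test, the same is true of $H'$.

### 4.3 Hiding a Word from the Decoys

Define $\kappa'$ on the decoys of $H'$ by
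$$\kappa'(P)=\begin{cases}3U_p&\text{if $P$ is a short route of stage $p$,}\\ 2kU\,\kappa(Q)&\text{if $P$ is a lift of $Q$.}\end{cases}\tag{1}$$

Fix a hidden word $w$. We first price the spines, columns and links so that all short routes of a stage have the same price. We will do this twice, so take any integers with $0\le2B_p\le A_p$ for $p=1,\dots,2k+1$.

Call a position *faithful* if it is a prefix of $w$ or a pair $(\ell,w)$. Give each position a *target*. Faithful positions have target zero. Any other position, of stage $p$, has target

- $A_p$, if it is a string;
- $B_p$, if it is $(\ell,i)$ with $p=k+\beta\le2k$ and $i_\beta=w_\beta$;
- $A_p$, if it is $(\ell,i)$ with $p=k+\beta\le2k$ and $i_\beta\ne w_\beta$;
- $A_p\,h(i)$, if it is $(R+1,i)$.

Call column $\ell$ *hot* if $w\in I_\ell$. Assign prices as follows, and let all other prices be zero.

- For $p\le k$ and $\tau=w_1\cdots w_{p-1}$, the edge $g_{\tau,w_p+1}\to g_{\tau,w_p}$ has price $A_p$.
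- In a hot column $\ell$ of stage $p$, the column edge leaving $u_{\ell,w}$ and the column edge entering $v_{\ell,w}$ each have price $B_p$. The center has price $A_p-2B_p$.
- Working from the root, each gate gets the price that makes the legs of the position it enters sum to that position's target.

Targets do not change along inward links other than gates. So the legs of every position sum to its target.

**Lemma 1.** *Every short route of stage $p$ has price $A_p$. A gate into a faithful position has price zero. Any other gate, into a position of stage $p$ and target $\lambda$, has price in $[\lambda-A_{p-1},\lambda]$.*

*Proof.* Consider a short route through a spine. If the string is faithful, the legs have price $0$ and the spine has price $A_p$. Otherwise these two values are exchanged.

Next consider a short route at $(\ell,i)$, of stage $p=k+\beta$. If the column is not hot, then $i_\beta\ne w_\beta$. The legs have price $A_p$ and the column is free. If the column is hot and $i=w$, the legs are free and the route uses all three priced column edges. If the column is hot and $i\ne w$, the legs have price $B_p$. The route also uses the center and exactly one other priced edge: the one leaving $u_{\ell,w}$ if $i<w$, and the one entering $v_{\ell,w}$ if $i>w$. The total is $A_p$ in every case.

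Finally, consider the legs of a position entered by a gate, with that gate omitted. They are free if the position is faithful. Otherwise they have price $A_{p-1}$ when the parent is a string, and price $A_{p-1}$ or $B_{p-1}$ when it is a pair. □

**Theorem 3.** *Suppose no decoy of $H$ contains a test. Let $(\mathbf c,\boldsymbol\delta)$ be admissible for $(H,\kappa)$, with entries of absolute value at most $C$, where $C\ge1$. For every word $w$ there is a pair $(\mathbf c',\boldsymbol\delta')$ such that:*

1. *it is admissible for $(H',\kappa')$;*
2. *if $Q$ is a route with $\mathbf c(Q)=0$ whose tests on word $j$ are passed by $w$, then the lift of $Q$ by $w$ has cost zero under $\mathbf c'$;*
3. *its entries have absolute value at most $3kUC$.*

*Proof.* We begin by counting the marked edges of $H'$ on various paths. A short route of stage $p\le k$ has $pq$ of them, and one of stage $k+\beta$ has $kq+\beta$. The legs of $(R+1,i)$ have $kq+k$. For $p\le 2k$, let $\nu_p$ be one more than the count for stage $p$. Then $\nu_p\le kq+k+1\le m$.

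*Two price vectors.* Let $\boldsymbol\pi$ be the price vector for $A_p=3U_p$ and $B_p=U_p$. Let $\boldsymbol\rho$ be the price vector for $B_p=0$, $A_p=\nu_p$ when $p\le2k$, and $A_{2k+1}=0$. The vector $\boldsymbol\rho$ is supported on spine edges, gates and centers. We claim that
$$\boldsymbol\pi\ge0\quad\text{and}\quad\boldsymbol\rho\le\boldsymbol\pi.\tag{2}$$
Both vectors vanish on gates into faithful positions. On any other gate into stage $p$, Lemma 1 gives $\boldsymbol\pi\ge U_p-3U_{p-1}\ge m\ge\boldsymbol\rho$. On priced spine edges and hot centers, $\boldsymbol\pi\ge m\ge\boldsymbol\rho$. Everywhere else $\boldsymbol\rho=0\le\boldsymbol\pi$. This proves (2).

*The vector $\mathbf c'$.* On spines, links and columns let $\mathbf c'=\boldsymbol\pi$. On the formerly marked edges of $H$ let $\mathbf c'=0$. On the other surviving edges of $H$ let $\mathbf c'=2kU\mathbf c$. Choose the cost of each head so that its whole branch satisfies
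$$\mathbf c'(\text{branch }(f,\beta,a))=\begin{cases}2U\mathbf c(f)&\text{if }a=w_\beta,\\ 2U\mathbf c(f)-U\boldsymbol\delta(f)&\text{if }a\ne w_\beta.\end{cases}\tag{3}$$
In the first case the branch has no hot column. In the second it has exactly one, of price $3U_{k+\beta}\le U$. By (A3), in both cases
$$\mathbf c'(\text{head})\ge U\mathbf c(f)\ge0.\tag{4}$$
Thus $\mathbf c'\ge0$.

By Lemma 1, a short route of stage $p$ costs $3U_p$. Consider the lift of a decoy $Q$ by a word $i$. Its legs cost $Uh(i)$. Since $Q$ has no tests, all columns on the lift belong to readers. By (3), the reader of a marked edge $f$ on $Q$ costs $2kU\mathbf c(f)-Uh(i)\boldsymbol\delta(f)$. By (A1) and (A2), the total is
$$Uh(i)+2kU\,\mathbf c(Q)-Uh(i)\,\boldsymbol\delta(Q)=2kU\,\kappa(Q).$$
The dependence on $w$ cancels, and (A1) holds for $H'$.

*The vector $\boldsymbol\delta'$.* On spine edges, gates and centers, start with $\boldsymbol\delta'=\boldsymbol\rho-1$. From each gate into stage $2k+1$, subtract the further amount $m-1-(kq+k)\ge0$. On unmarked edges of $H'$ let $\boldsymbol\delta'=0$. Choose the value on each head so that its branch $(f,\beta,a)$ sums to $2q\,\boldsymbol\delta(f)$.

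A short route of stage $p$ now sums to $\nu_p-(\nu_p-1)=1$. On the lift of a decoy $Q$, the legs sum to $1-m$ and the readers sum to $2qk\,\boldsymbol\delta(Q)=m$. This proves (A2) for $H'$.

On spine edges, gates and centers, (A3) follows from (2). Each branch has $q-1$ centers, each with $\boldsymbol\delta'\ge-1$. Using (A3) for $H$, then (4) and $U\ge2q$, we get
$$\boldsymbol\delta'(\text{head})\le2q\,\boldsymbol\delta(f)+q-1\le2q\,\mathbf c(f)-1\le\mathbf c'(\text{head})-1.$$
This completes the proof of part 1.

For part 2, every edge of $Q$ has cost zero because $\mathbf c\ge0$. The lift by $w$ has free legs, uses no hot column, and uses only branches covered by the first case of (3). So it costs zero.

For part 3, the entries of $\boldsymbol\pi$ are at most $kU$. Heads cost at most $3UC$, and old edges cost at most $2kUC$. Also $|\boldsymbol\delta'|\le2qC+q+m$ on heads, and $|\boldsymbol\delta'|\le2m$ elsewhere. Each of these bounds is at most $3kUC$. □

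### 4.4 A Lower Bound for Efficient Learners

**Theorem 4.** *Given a 3-CNF formula $\varphi$ on $k^3$ variables, one can construct in time $2^{O(k^2)}$ a network with $n=2^{\Theta(k^2)}$ edges and a goal edge, with the following properties.*

1. *From any route through the goal, one can compute a satisfying assignment of $\varphi$ in time $\mathrm{poly}(n)$.*
2. *There is a function $\kappa\ge1$ on decoys, computable in time $\mathrm{poly}(n)$, and for every assignment $\sigma$ there is a vector $\mathbf c_\sigma\in\{0,1\}^n$ that agrees with $\kappa$ on all decoys.*
3. *If $\sigma$ satisfies $\varphi$, some route has cost zero under $\mathbf c_\sigma$.*

*Proof.* We first bound the size of $H_k$. The network $H_0$ has $J=O(k^9q)$ tests. A reader contributes $kq$ heads and $kq(q-1)$ centers. Each wrapping creates at most $3kN$ spine edges and gates. The marked sets therefore satisfy
$$|F_j|\le kq^2|F_{j-1}|+J+3kN.$$
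Since $kq^2=2^{O(k)}$ and $N=2^{k^2}$, we have $|F_j|=2^{O(k^2)}$ for all $j\le k$. Step $j$ adds at least $N$ and at most $O(N|F_j|)$ edges, so $H_k$ has $2^{\Theta(k^2)}$ edges.

Each depth of each wrapping multiplies $L+1$ by $3N+1$. The total number of depths is at most the number of edges, and so is $\log_2(3N+1)$. Hence the lengths have the permitted number of bits, and the construction takes time $2^{O(k^2)}$.

By Theorem 2, a route of $H_k$ through the goal arises from a route $Q$ of $H_0$ through the goal by $k$ successive lifts. The $k$ words can be read off its legs. A test on word $j$ is unchanged until step $j$, where the word of that lift must pass it. So these words pass all tests on $Q$ and satisfy $\varphi$. This proves part 1.

On $H_0$, put $\mathbf c=2$ and $\boldsymbol\delta=1$ on the marked edge, and zero elsewhere. This pair is admissible for $\kappa=2$. Given $\sigma$, apply Theorem 3 with its $k$ words in turn. This gives a nonnegative integer cost vector on $H_k$ with entries at most
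$$C=2(3kU)^k=2^{O(k^2)}.$$
Its value on every decoy is found by applying (1) recursively, a computation that does not involve $\sigma$. If $\sigma$ satisfies $\varphi$, take a route of $H_0$ through the goal whose tests $\sigma$ passes. It costs zero, and so do its successive lifts by the words of $\sigma$.

Finally, replace every edge by a path of $C$ edges with the same total length. Routes correspond one to one, and every integer cost in $[0,C]$ can now be realized with zeros and ones. This proves parts 2 and 3. □

**Theorem 5.** *Assume randomized ETH, and fix constants $K\ge1$ and $\alpha\in(0,1]$. For the networks of Section 2, no randomized bandit learner that plays routes and runs in time $(nT)^{o(\sqrt{\log nT})}$ has expected regret $O(n^KT^{1-\alpha})$.*

*This remains true if the regret bound is required only when the cost vector is the same in every round, lies in $\{0,1\}^n$, and gives some route cost zero.*

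*Proof.* Suppose such a learner exists. Given a formula on $v$ variables, let $k=\max\{2,\lceil v^{1/3}\rceil\}$ and build the network of Theorem 4. Run the learner with horizon $T=n^{\lceil(K+1)/\alpha\rceil}$. Whenever it plays a decoy $Q$, answer $\kappa(Q)$. If it plays a route through the goal, stop and accept. If it never does, reject.

By part 1 of Theorem 4, we accept only satisfiable formulas. By part 2, until it stops, the simulation is exactly a run against $\mathbf c_\sigma$, for every assignment $\sigma$.

Suppose $\sigma$ is satisfying. By part 3, regret against $\mathbf c_\sigma$ equals total cost. This is always nonnegative, and it is at least $T$ if only decoys are played. Therefore
$$\Pr[\text{reject}]\le O(n^KT^{-\alpha})=O(1/n).$$
Since $nT=2^{\Theta(k^2)}$, the simulation takes time $2^{O(k^2)\cdot o(k)}=2^{o(v)}$. This contradicts randomized ETH. □

The optimum in these instances is zero. So the same conclusion holds if the learner only has to compete with a multiple of the optimal cost, however large.

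## 5 Conclusions and Open Problems

Under randomized ETH, loop-free routing in directed graphs with a binary-encoded length budget is efficiently learnable with full information but not with bandit feedback. The requirement in [2] that the oracle accept signed costs therefore cannot be dropped, even for a standard routing problem with unchanging costs.

Our result falls short of settling the example of [2] in its literal form, which has no budget. The lengths in Theorem 2 are exponentially large, so the proof does not cover a limit on the number of hops either. Do these two problems have polynomial-time no-regret algorithms? We also do not know whether the exponent $\sqrt{\log nT}$ can be improved, or whether ETH can be replaced by the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## A Efficient Algorithms for the Relaxed Problems

We prove Theorem 1 by combining the dynamic program of [9], the perturbed leader algorithm of [1], the spanners of [3], and the bandit algorithm of [2]. Let $W$ be the set of edge-count vectors of source-to-destination walks with at most $n$ edges and length at most $L$.

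**Lemma 2.** *Given $\mathbf c\in[-C,C]^n$ and $\eta>0$, one can minimize $\mathbf c\cdot\mathbf x$ over $W$ to additive error $\eta$ in time $\mathrm{poly}(n,C/\eta)$. If $\mathbf c\ge0$, the output can be taken to be a route.*

*Proof.* Round each cost to the nearest multiple of $\eta/n$. This changes the cost of each walk by at most $\eta/2$. By dynamic programming, find the least length of a walk from the source for each endpoint, number of edges, and rounded total cost. Return the cheapest entry at the destination that is within the budget. If $\mathbf c\ge0$, deleting its cycles increases neither cost nor length. □

Write $\mathbf g^{1:t}=\sum_{s\le t}\mathbf g^s$.

**Lemma 3.** *Let $X\subset\mathbb R^n$ be finite, with $\|\mathbf x\|_1\le D$ on $X$. Let $\mathcal R$ minimize linear functions over $X$ to additive error $1/T$. For any sequence with $\|\mathbf g^t\|_1\le G$, put $\bar{\mathbf x}^t=E_{\boldsymbol\mu}\,\mathcal R(\boldsymbol\mu+\mathbf g^{1:t-1})$, where $\boldsymbol\mu$ is uniform on $[0,G\sqrt T]^n$. Then*
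$$\sum_{t=1}^T\mathbf g^t\cdot\bar{\mathbf x}^t\le\min_{\mathbf x\in X}\mathbf g^{1:T}\cdot\mathbf x+4GD\sqrt T+2.$$

*Proof.* Let $\mathbf y^t=\mathcal R(\boldsymbol\mu+\mathbf g^{1:t})$. Induction on $t$ gives
$$\boldsymbol\mu\cdot\mathbf y^0+\sum_{s\le t}\mathbf g^s\cdot\mathbf y^s\le(\boldsymbol\mu+\mathbf g^{1:t})\cdot\mathbf y^t+t/T.$$
Hence the sequence $\mathbf y^t$ has regret at most $2GD\sqrt T+2$. Shifting the cube by $\mathbf g^t$ changes its uniform distribution by at most $1/\sqrt T$ in total variation. Replacing $\mathbf y^t$ by $\mathbf y^{t-1}$ therefore adds at most $2GD/\sqrt T$ per round in expectation. □

The bound holds for every sequence. It therefore applies to an adaptive adversary when $\boldsymbol\mu$ is redrawn in each round. For finite precision, put $\boldsymbol\mu$ and the $\mathbf g^t$ on a common grid of inverse polynomial mesh, which adds $O(1)$ to the regret.

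*Proof of Theorem 1.* With full information, apply Lemma 3 to $X=S$ and $\mathbf g^t=\mathbf c^t$, with $G=D=n$. All queries are nonnegative and polynomially bounded, so Lemma 2 supplies $\mathcal R$.

For bandit feedback with loops, let $\eta=1/(nT)$. We build a basis $B$ with columns $\mathbf b_j$ from $W\cup\{\eta\mathbf e_1,\dots,\eta\mathbf e_n\}$, starting from $\eta I$. Whenever we find a candidate $\mathbf x$ with $|(B^{-1}\mathbf x)_j|>2$, we replace column $j$ by it. Each replacement at least doubles $|\det B|$, which never exceeds $n^n$. So there are polynomially many replacements.

We always check the candidates $\eta\mathbf e_i$ first. When none qualifies, the entries of $B^{-1}$ are at most $2/\eta$ in absolute value. We then apply Lemma 2, with error 1, to each row of $B^{-1}$ and its negative. This either finds a replacement or certifies that $B^{-1}W\subseteq[-3,3]^n$.

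Put $\ell^t_j=\mathbf c^t\cdot\mathbf b_j$ if $\mathbf b_j\in W$, and $\ell_j^t=0$ otherwise. Then
$$|\boldsymbol\ell^t\cdot B^{-1}\mathbf x-\mathbf c^t\cdot\mathbf x|\le3/T\qquad\text{for all }\mathbf x\in W.$$

In each round, with probability $\gamma$, choose $j$ uniformly and play $\mathbf b_j$, or any route if $\mathbf b_j\notin W$. Set $\hat{\boldsymbol\ell}^t=(n/\gamma)\ell^t_j\mathbf e_j$. Otherwise set $\hat{\boldsymbol\ell}^t=0$ and play the perturbed leader for the past estimates on $X=B^{-1}W$. Here $D=3n$ and $G=n^2/\gamma$. Lemma 2 supplies the oracle, since $B^{-1}$ has polynomially bounded entries.

The estimates are conditionally unbiased, so $E\|\hat{\boldsymbol\ell}^{1:T}-\boldsymbol\ell^{1:T}\|_1\le n^3\sqrt T/\gamma$. The estimated and true optima over $X$ differ by at most three times this norm. Adding the exploration cost and the bound of Lemma 3, the expected regret is at most
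$$\gamma nT+15n^3\sqrt T/\gamma+O(1).$$
Taking $\gamma=T^{-1/4}$ completes the proof. □
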